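\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\yb}{\overline{y}}
\newcommand{\ob}{\overline{\omega}}
\DeclareMathOperator{\supp}{supp}

\title{Nested iteration for the near-optimal placement of\\
point actuators in $H^2$-regular tracking problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tracking-type optimal control problems in two and three space
dimensions whose control consists of $n$ point actuators with free positions
and free amplitudes. The state is observed on the whole domain. The adjoint
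equation is assumed to be $H^2$-regular, as it is for the Poisson and heat
equations on convex or smooth domains. For every $L^2$ target, we characterize
the best error $\sigma_n$ of this non-convex problem by packings of balls and
annuli, up to constant factors in the error and in $n$. We then construct one
nested sequence of actuator sets which, for all $n$ and $0<\delta\le1$, reaches
the error $(1+\delta)\sigma_n$, plus a prescribed tolerance, with $O(n/\delta)$
actuators. Only linear least-squares problems have to be solved, and we assume
that this is done exactly. Finally, suppose that an accuracy can be reached
with $n$ actuators at any cost, and also by a distributed control of total
variation $M$. We show that it can then be reached, up to a factor $C_\delta$,
with $C_\delta n$ actuators of total cost $(1+\delta)M$. Neither smoothness of
the target nor separation of the actuators is needed. For the non-resonant
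time-periodic wave equation, the near-optimality of the placement holds up to
a temporal truncation error.
\end{abstract}

\noindent\textbf{Keywords:} PDE constrained optimal control, partial control,
actuator placement, instance optimality, nested iteration

\medskip
\noindent\textbf{MSC:} 49J20, 49M05, 41A46, 35J05, 65K10

\section{Introduction, motivation, and main results}\label{Sec:Intro}
The optimal control of partial differential equations (PDEs), as developed by
Lions \cite{Lions} and presented, e.g., in \cite{Troeltzsch}, mostly deals with
controls that act on a set fixed in advance. A recent example is the
state-based approach of Langer, L\"oscher, Steinbach, and Yang \cite{LLSY} to
the minimization of
\begin{equation}\label{Eqn:OCP}
  \frac12\,\|y-\yb\|_{L^2}^2+\frac12\,\varrho\,\|u\|_U^2
  \quad\mbox{subject to}\quad By=u ,
\end{equation}
where $\yb$ is a given target and $B$ is an elliptic, parabolic, or hyperbolic
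operator. These authors tie $\varrho$ to the mesh size, locally so in the
adaptive version \cite{LLSYadaptive}. They refine the mesh in a nested
iteration until the accuracy is sufficient or the budget for the control is
spent. Their framework requires $B$ to be an isomorphism onto $U$. A
distributed control must therefore act everywhere, and partial controls are
named in \cite{LLSY} as a subject for further work. The control they recover
has one amplitude per mesh node. In their pedestal benchmark, an error of
$6.5\cdot10^{-2}$ takes $1.35\cdot10^8$ nodes. If every amplitude has to be
realized by a device, a third quantity matters besides accuracy and cost. We
ask how many actuators a given target needs, where they should be put, and
whether using few of them makes the control more expensive.

The simplest example is the Poisson equation in a convex domain
$\Omega\subset\R^d$, $d=2,3$. We look for positions $x_j$ in a control region
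$\omega\subset\Omega$ and amplitudes $u_j\in\R$ minimizing
\begin{equation}\label{Eqn:Model}
  \|y-\yb\|_{L^2(\Omega)}\quad\mbox{subject to}\quad
  -\Delta y=\sum_{j=1}^n u_j\,\delta_{x_j}\ \mbox{in }\Omega,\quad
  y=0\ \mbox{on }\partial\Omega .
\end{equation}
Let $\sigma_n$ be the infimum, and let $\sigma(n,M)$ be the infimum under the
budget $\sum_j|u_j|\le M$. We write $n=\infty$ when all measures on $\ob$ are
admitted. Problem \eqref{Eqn:Model} is not convex. Along a minimizing sequence,
actuators may merge while their amplitudes blow up.

The usual substitute for \eqref{Eqn:Model} is a convex problem with an $L^1$ or
measure cost \cite{Stadler,ClasonKunisch,CasasClasonKunisch,KPV}. It promotes
sparsity, but its minimizers need not have finite support. Linear convergence
of conditional gradient methods is known for finitely supported, non-degenerate
minimizers \cite{PieperWalter}. For a prescribed list of candidate positions,
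one can use mixed-integer techniques \cite{Garmatter}. Actuator design for
controllability and regulator problems is studied, e.g., in
\cite{AzmiWachsmuth,TrelatZuazua}.

One may also read \eqref{Eqn:Model} as best $n$-term approximation by Green's
functions. Convergence rates for approximation by such kernels are known on
smoothness classes \cite{DeVoreRon,IvanovPetrushev,Wenzel}. They do not compare
a computed error with the best error for the given target. Comparisons of this
kind, called instance optimality, are known for adaptive meshes
\cite{BinevDeVore,DKS}. They are also known for greedy algorithms under
incoherence or restricted isometry assumptions \cite{Tropp,Zhang}. These
assumptions fail for \eqref{Eqn:Model}, because Green's functions with nearby
poles are almost parallel. We are not aware of an earlier instance optimality
result for \eqref{Eqn:Model}.

We prove three results. They hold for every $L^2$ target, for $d=2,3$, for a
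Lipschitz control region, and for second-order elliptic and parabolic
equations with an $H^2$-regular adjoint. The constants do not depend on the
target.

The first result determines the best error. For a ball or an annulus $G$, let
$e(G)$ measure how far $\yb$ is from solving the uncontrolled equation in $G$.
For \eqref{Eqn:Model} and $G\subset\Omega$, this is the $L^2(G)$ distance from
$\yb$ to the harmonic functions. Let $\eta_n$ be the supremum of
$\min_je(G_j)$ over $n$ disjoint balls or annuli. Theorem~\ref{Thm:MinMax}
states that
\[
  \max\{\sqrt n\,\eta_{2n},\,\sigma_\infty\}\le\sigma_n,\qquad
  \sigma_{Cn}\le C\,(\sqrt n\,\eta_n+\sigma_\infty).
\]
Here $\sigma_\infty$ is the error that no control on $\ob$ can remove. It
vanishes for $\omega=\Omega$.

The second result, Theorem~\ref{Thm:Nested}, gives a nested iteration that
inserts actuators by equidistributing the second derivatives of the adjoint
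state. For a tolerance $\varepsilon>0$, and for all $n$ and $0<\delta\le1$, one
of its sets has at most $Cn/\delta$ points and an error of at most
$(1+\delta)\sigma_n+\varepsilon$. This set is reached after
$O(\log(2n/\delta))$ least-squares solves with fixed positions, together with
evaluations of the local quantities $e(G)$.

The third result, Theorem~\ref{Thm:Cost}, separates the number of actuators
from their cost:
\[
  \sigma\big(C_\delta n,(1+\delta)M\big)\le
  C_\delta\,\big(\sigma(n,\infty)+\sigma(\infty,M)\big).
\]
Up to constants, a small number of actuators therefore never has to be paid for
with large amplitudes.

Several of our tools have a history. Partitions that equidistribute a set
function go back to Birman and Solomyak \cite{BirmanSolomyak}. Rings were used
to shorten them by Cohen, DeVore, Petrushev, and Xu \cite{CDPX}; see also
\cite{GNY} for packings of annuli. Packing formulas for $K$-functionals are
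treated in \cite{KislyakovKruglyak}. Our covering lemma is a smooth variant of
these constructions. It uses a smallest-first selection of balls as in
\cite{MettuPlaxton} and nested nets as in \cite{HarPeledMendel}. The estimates
for functions with scattered zeros are of the type introduced by Duchon
\cite{Duchon}.

Section~\ref{Sec:Abstract} contains the abstract theory: a lower bound
(Subsection~\ref{Sub:Setting}), the covering lemma
(Subsection~\ref{Sub:Cover}), the matching upper bound
(Subsection~\ref{Sub:Upper}), the nested iteration
(Subsection~\ref{Sub:Nested}), and cost constraints
(Subsection~\ref{Sub:Cost}). Section~\ref{Sec:Poisson} applies it to the
Poisson equation and relates it to the regularizations of \cite{LLSY}.
Section~\ref{Sec:Other} treats other state equations, and
Section~\ref{Sec:Conclusions} lists what remains open.

\section{Abstract actuator placement problems}\label{Sec:Abstract}

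\subsection{Abstract setting and a lower error estimate}\label{Sub:Setting}
Let $\omega\subset\Omega\subset\R^d$, $d\in\{2,3\}$, be bounded, connected
Lipschitz domains, where $\omega=\Omega$ is allowed. The amplitude of an
actuator belongs to a real separable Hilbert space $Z$ with norm $|\cdot|$. We
take $Z=\R$ for the Poisson equation and $Z=L^2(0,T)$ for the heat equation.
The state space is $H=L^2(\Omega;Z)$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

We describe the state equation by its adjoint. This is a linear operator
$B^*:P\to H$ on a linear space
$P\subset H^2(\Omega;Z)\subset C(\overline\Omega;Z)$, and we assume:
\begin{itemize}
\item[(A1)] $B^*$ is bijective, and $\|p\|_{H^2(\Omega;Z)}\le c_1\|B^*p\|$ for
  all $p\in P$.
\item[(A2)] For $\varphi\in C_c^\infty(\R^d)$ and $p\in P$ we have
  $\varphi p\in P$ and, a.e.\ in $\Omega$,
  \[
    |B^*(\varphi p)-\varphi B^*p|\le c_2\Big(|\nabla\varphi|\,|\nabla p|
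    +\big(|\nabla\varphi|+|D^2\varphi|\big)\,|p|\Big).
  \]
\end{itemize}
Choosing $\varphi$ with support disjoint from $\supp p$, we see that $B^*p=0$
a.e.\ outside $\supp p$. The generic constants $c,C>0$ depend only on $\Omega$,
$\omega$, $c_1$, and $c_2$. Constants in subscripts are integers.

A control is a $Z$-valued measure $u$ on $\ob$ of finite total variation
$\|u\|_{\mathcal M}=|u|(\ob)$. For $u=\sum_ju_j\delta_{x_j}$ with distinct
points, $\|u\|_{\mathcal M}=\sum_j|u_j|$. We write $u(p)$ for the integral of
$p$ against $u$. By (A1), there is a unique state $y(u)\in H$ with
\begin{equation}\label{Eqn:State}
  \langle y(u),B^*p\rangle=u(p)\quad\mbox{for all }p\in P .
\end{equation}
For a target $\yb\in H$ and a finite set $X\subset\ob$, we define
\begin{align*}
  E(X)&=\inf\{\|y(u)-\yb\|:\ \supp u\subset X\},\\
  \sigma(n,M)&=\inf\{\|y(u)-\yb\|:\ \#\supp u\le n,\ \|u\|_{\mathcal M}\le M\},
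  \qquad\sigma_n=\sigma(n,\infty).
\end{align*}
The value $\infty$ removes the corresponding constraint.

By \eqref{Eqn:State}, the orthogonal complement of the states reachable from
$X$ is $\{B^*p:\,p\in P,\ p|_X=0\}$. In the same way we see that
$\sigma_\infty=0$ if $\omega=\Omega$. Let $B^*p_X$ be the orthogonal projection
of $\yb$ onto this complement. Thus $p_X$ is the adjoint state of the linear
least-squares problem with fixed positions $X$, and
\begin{equation}\label{Eqn:Adjoint}
  p_X|_X=0,\qquad E(X)^2=\|B^*p_X\|^2=\langle\yb,B^*p_X\rangle .
\end{equation}
For $X\subset X'$ the complements are nested, so that
\begin{equation}\label{Eqn:Pythagoras}
  E(X)^2-E(X')^2=\|B^*(p_X-p_{X'})\|^2
  =\min_{p\in P,\ p|_{X'}=0}\|B^*(p_X-p)\|^2 .
\end{equation}

A \emph{patch} is an open ball $\Ball(z,r)\subset\R^d$ or an annulus
$A(z,a,b)=\{x:a<|x-z|<b\}$ with $b\ge16a>0$. For a patch $G$ we put
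\[
  e(G)=\sup\{\langle\yb,B^*p\rangle:\ p\in P,\ \supp p\subset G,\
  \|B^*p\|\le1\},
\]
and we define
\[
  \eta_n=\sup\Big\{\min_{1\le j\le n}e(G_j):\
  G_1,\dots,G_n\mbox{ pairwise disjoint patches}\Big\}.
\]

\begin{lemma}\label{Lem:Lower}
If $|u|(G)=0$, then $e(G)\le\|\yb-y(u)\|_{L^2(G\cap\Omega;Z)}$. Moreover,
$\sqrt n\,\eta_{2n}\le\sigma_n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
If $\supp p\subset G$, then $u(p)=0$, and hence
$\langle\yb,B^*p\rangle=\langle\yb-y(u),B^*p\rangle$. Since $B^*p$ vanishes
outside $G$, the first estimate follows. Among $2n$ disjoint patches, at least
$n$ contain none of $n$ given actuators. We square the first estimate and sum
it over these patches.
\end{proof}

\noindent
The choice $u=0$ shows that $e(G)\le\|\yb\|$, and that $e(\Ball(z,r))\to0$
uniformly in $z$ as $r\to0$.

\subsection{Coverings and local estimates}\label{Sub:Cover}
Let $h_0=\operatorname{diam}\omega$. We fix a smooth non-increasing function
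$\zeta$ with $\zeta=1$ on $[0,2]$ and $\zeta=0$ on $[3,\infty)$, and we put
$\zeta_{z,r}(x)=\zeta(|x-z|/r)$. A \emph{cover} is a finite family $\G$ of
patches, with functions $\varphi_G\in C_c^\infty(G)$, $0\le\varphi_G\le1$, such
that:
\begin{itemize}
\item[(C1)] $\sum_G\varphi_G=1$ on $\ob$, and every point of $\R^d$ lies in at
  most $C$ patches.
\item[(C2)] If $G$ is a ball of radius $r$, then $r\le h_0$ and
  $|D^j\varphi_G|\le Cr^{-j}$ for $j=1,2$. Moreover, $G$ contains a ball of
  radius $r/2$ with center in $\ob$.
\item[(C3)] If $G=A(z,a,b)$, then $b\le h_0$ and
  $\varphi_G=\zeta_{z,b/4}-\zeta_{z,a}$. Moreover, every sphere about $z$ with
  radius in $[a,b]$ meets $\omega$.
\end{itemize}
The annuli make the size of the cover in the next lemma independent of the
number of length scales involved.

\begin{lemma}\label{Lem:Cover}
Let every patch be labeled heavy or light, and assume that all sufficiently
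small balls are light. For every integer $K\ge1$, the construction below
returns either $K$ pairwise disjoint heavy patches, or a cover consisting of at
most $CK$ light patches.
\end{lemma}

\begin{proof}
\emph{Step 1: Cores.} Put $h_k=4^{-k}h_0$. A \emph{test ball} of level $k\ge0$
is a ball $\Ball(z,h_k)$ with $z\in\frac14h_k\mathbb Z^d$ that meets $\omega$.
Only finitely many test balls are heavy. We go through them in the order of
non-decreasing radius, and keep each one that is disjoint from those kept
before. If $K$ balls are kept, we are done. Otherwise we call the kept balls
$\Ball(x_i,h_{k_i})$ \emph{cores}. If there is none, we take any test ball of
level $0$ as the only core. So there are at most $K$ cores.

Define the $1$-Lipschitz function $\lambda(x)=\min_i(h_{k_i}+|x-x_i|)$. Every
heavy test ball meets a core of no larger radius. Hence
\begin{equation}\label{Eqn:Heavy}
  \lambda<4h_k\quad\mbox{on every heavy test ball of level }k .
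\end{equation}

\emph{Step 2: Nodes.} Choose sets of core centers
$N_0\subset N_1\subset\dots$, where $N_k$ is maximal with mutual distances
$\ge h_k$. Since the cores are disjoint, $x_i\in N_{k_i}$. A \emph{node} of
level $k$ is a pair $(i,k)$ with $x_i\in N_k$ and $k\le k_i$. We note that
\begin{equation}\label{Eqn:Parent}
  \mbox{if }k\le k_j,\mbox{ there is a node }(i,k)\mbox{ with }|x_i-x_j|<h_k .
\end{equation}
Indeed, such an $x_i\in N_k$ exists by maximality. Either $i=j$, or
$h_{k_i}<|x_i-x_j|<h_k$, and in both cases $k\le k_i$.

We call a node $(i,k)$ \emph{regular} if $3\le k<k_i$ and no center $x_j$
satisfies
\begin{equation}\label{Eqn:Crowded}
  h_{k+3}<|x_i-x_j|<h_{k-2}.
\end{equation}
All other nodes are \emph{singular}. We claim that there are at most $CK$
singular nodes. At most $4K$ nodes violate $3\le k<k_i$. For any other singular
node, take $x_j$ as in \eqref{Eqn:Crowded}, and take $x_m\in N_{k+3}$ with
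$|x_m-x_j|<h_{k+3}$. Then $m\ne i$ and $|x_m-x_i|<h_{k-3}$. So one of $x_i$ and
$x_m$ lies in $N_{k+3}\setminus N_{k-3}$, and we charge the node to this
center. A center is charged from at most six levels. On each level it is
charged at most $C$ times, because $N_k$ is $h_k$-separated. This proves the
claim.

\emph{Step 3: Annuli.} Let $I=\{k,\dots,l\}$ be an interval of levels at which
$x_i$ has regular nodes. We associate with it the annulus
$A_i(I)=A(x_i,h_{l+1},h_{k-1})$, which is the union of the $A_i(\{m\})$,
$m\in I$.

Two such annuli with the same center are disjoint if a level lies between
their intervals. Two such annuli with different centers are always disjoint.
To see this, let $(i,k)$ and $(j,l)$ be regular, with $i\ne j$ and $l\ge k$.
If $|x_i-x_j|\ge16h_k$, then $A_i(\{k\})$ and $A_j(\{l\})$ are clearly
disjoint. Otherwise $h_l\le|x_i-x_j|\le h_k/64$. Then $A_j(\{l\})$ lies in
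$\Ball(x_i,5h_k/64)$, which is inside the hole of $A_i(\{k\})$.

For each $i$ we now run through the nodes $(i,k)$ with increasing $k$. We keep
a current interval $I$, which is empty at first. If $(i,k)$ is regular and
$A_i(I\cup\{k\})$ is light, we add $k$ to $I$ and call the node
\emph{absorbed}. In every other case we put $A_i(I)$ into $\G$, provided that
$I\neq\emptyset$, and reset $I$ to the empty set. The last node $(i,k_i)$ is
singular, so every absorbed node ends up in an annulus of $\G$.

The annuli in $\G$ are light and pairwise disjoint. Their radii satisfy
$a\ge h_{k_i}$ and $b\le h_0/16$. The connected set $\omega$ has diameter $h_0$
and meets $\Ball(x_i,h_{k_i})$. Therefore it meets every sphere about $x_i$
with radius in $[a,b]$.

Every regular node that is not absorbed gives a heavy annulus
$A_i(I\cup\{k\})$. For fixed $i$ these annuli have disjoint intervals. Taking
every second one for each $i$, we get a pairwise disjoint family. If there are
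$2K$ such nodes, we have thus found $K$ disjoint heavy patches. Otherwise at
most $CK$ nodes are not absorbed, and $\G$ contains at most $CK$ annuli.

\emph{Step 4: Partition of unity.} Put
\[
  \chi_k=1-\prod_{(i,k)\ \text{node}}(1-\zeta_{x_i,h_k}),\qquad
  \psi_k=\chi_k-\chi_{k+1}.
\]
At every point at most $C$ factors differ from one, so
$|D^j\chi_k|\le Ch_k^{-j}$ for $j=1,2$. We have $\chi_0=1$ on $\ob$, and
$\chi_k=0$ for large $k$. By \eqref{Eqn:Parent}, $\chi_k=1$ on
$\supp\chi_{k+1}$. Hence $\psi_k\ge0$, and $\sum_k\psi_k=1$ on $\ob$. Moreover,
\begin{equation}\label{Eqn:Scale}
  h_{k+1}\le\lambda(x)\le4h_k\quad\mbox{if }\psi_k(x)\ne0 .
\end{equation}
The upper bound follows from $\chi_k(x)>0$. For the lower bound, only cores
with $k_j\ge k+1$ need to be considered. For these, \eqref{Eqn:Parent} gives a
node $(i,k+1)$ with $|x_i-x_j|<h_{k+1}$. Since $\chi_{k+1}(x)<1$, we have
$|x-x_i|>2h_{k+1}$, and so $|x-x_j|>h_{k+1}$.

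If $(i,k)$ is regular, all other points of $N_{k+1}$ are at distance at least
$16h_k$ from $x_i$. Hence $\psi_k=\zeta_{x_i,h_k}-\zeta_{x_i,h_{k+1}}$ on
$\Ball(x_i,8h_k)$. The sum of these differences over $k\in I$ is the function
$\varphi_G$ required in (C3) for $G=A_i(I)$. Let $\psi_k'$ be what remains of
$\psi_k$ after we subtract these differences for all absorbed nodes of level
$k$. Then $0\le\psi_k'\le\psi_k$ and $|D^j\psi_k'|\le Ch_k^{-j}$. Furthermore,
$\psi_k'$ vanishes outside the balls $\Ball(x_i,3h_k)$ of the nodes of level
$k$ that are not absorbed.

Let $\vartheta_z$, $z\in\frac14h_{k+2}\mathbb Z^d$, be a smooth non-negative
partition of unity with $\supp\vartheta_z\subset\Ball(z,h_{k+2}/2)$, obtained
by scaling and translating one function. Whenever $\psi_k'\vartheta_z$ does not
vanish identically on $\ob$, we put $G=\Ball(z,h_{k+2})$ into $\G$, with
$\varphi_G=\psi_k'\vartheta_z$. These are at most $CK$ test balls, and they
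satisfy (C2). They are light by \eqref{Eqn:Heavy} and \eqref{Eqn:Scale}. By
\eqref{Eqn:Scale}, we also have $h_k/8\le\lambda\le5h_k$ on $G$. So only three
levels can overlap at a point, and (C1) follows.
\end{proof}

Next we attach actuators to a cover. A ball $G\in\G$ of radius $r$ has one
\emph{zone}, namely $U=G$. The zones of an annulus $A(z,a,b)\in\G$ are the
shells
\[
  U=S(r)=\{x:\ r<|x-z|<4r\},\qquad a\le r\le b/4 .
\]
In both cases we write $r_U=r$. By (C2) and (C3), a zone contains a ball of
radius $r_U/2$ with center in $\ob$. Since $\omega$ is Lipschitz, we can choose
in $U\cap\omega$ the vertex set $\Sigma(U)$ of a regular simplex with edge
length $c\,r_U$. Let $X(\G)$ be the union of the sets $\Sigma(G)$ for all
balls, and of $\Sigma(S(a))$ and $\Sigma(S(b/4))$ for all annuli. Then
\[
  \#X(\G)\le2(d+1)\,\#\G .
\]

We extend every $p\in P$ to $\R^d$ by a fixed bounded linear extension operator
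for $H^2$, see \cite{Stein}, and denote the extension by $p$ again. We put
$\gamma=2-d/2>0$ and
\[
  W_G(p)^2=\int_{G\cap\Omega}|B^*p|^2\,dx+\int_G|D^2p|^2\,dx .
\]
From (C1) and (A1) we obtain
\begin{equation}\label{Eqn:Sum}
  \sum_{G\in\G}W_G(p)^2\le C\,W_{\R^d}(p)^2\le C\,\|B^*p\|^2 .
\end{equation}

\begin{lemma}\label{Lem:Local}
Let $\G$ be a cover, $G\in\G$, and $p\in P$. For a zone $U$ of $G$, the affine
interpolant $L_U$ of $p$ on $\Sigma(U)$ satisfies
\begin{equation}\label{Eqn:Interp}
  \sup_U|p-L_U|\le C\,r_U^\gamma\,W_G(p),\qquad
  \sup_U|L_U|+r_U\,|\nabla L_U|\le C\max_{\Sigma(U)}|p| .
\end{equation}
For a ball, let $\varphi=\varphi_G$ and $\mathcal U=\{G\}$. For an annulus
$A(z,a,b)$ and $a\le s\le b/4$, let $\varphi=\zeta_{z,b/4}-\zeta_{z,s}$ and
$\mathcal U=\{S(s),S(b/4)\}$. Then
\begin{equation}\label{Eqn:Cutoff}
  \|B^*(\varphi p)\|\le C\,W_G(p)
  +C\sum_{U\in\mathcal U}r_U^{-\gamma}\max_{\Sigma(U)}|p| .
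\end{equation}
If $p$ vanishes on $X(\G)$, then for every $\G'\subset\G$,
\begin{equation}\label{Eqn:Zeros}
  \Big\|B^*\sum_{G\in\G'}\varphi_Gp\Big\|^2\le
  C\sum_{G\in\G'}\|B^*(\varphi_Gp)\|^2\le C\sum_{G\in\G'}W_G(p)^2 .
\end{equation}
\end{lemma}

\begin{proof}
After scaling, $U$ is the unit ball or the shell $\{1<|x|<4\}$. Both are
connected Lipschitz domains, and the simplex has a fixed size. This gives the
second estimate in \eqref{Eqn:Interp}. The Bramble--Hilbert lemma and the
embedding $H^2\subset C^0$ give, for $x\in U$,
\[
  r_U^{-\gamma}\,|(p-L_U)(x)|+r_U^{-1}\,\|\nabla(p-L_U)\|_{L^2(U)}
  \le C\,\|D^2p\|_{L^2(U)} .
\]
For $Z$-valued $p$ we apply this to the coordinates in an orthonormal basis,
and sum the squares. This proves \eqref{Eqn:Interp}, and also
\[
  r_U^{-2}\,\|p\|_{L^2(U)}+r_U^{-1}\,\|\nabla p\|_{L^2(U)}
  \le C\,W_G(p)+C\,r_U^{-\gamma}\max_{\Sigma(U)}|p| .
\]
Since $|D^j\varphi|\le C\sum_{U\in\mathcal U}r_U^{-j}\mathbf 1_U$ for $j=1,2$,
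and $r_U\le h_0$, estimate \eqref{Eqn:Cutoff} follows from (A2). Finally,
$B^*(\varphi_Gp)$ vanishes outside $G$. Hence \eqref{Eqn:Zeros} follows from
(C1) and from \eqref{Eqn:Cutoff} with $s=a$.
\end{proof}

\subsection{Upper error estimate}\label{Sub:Upper}

\begin{lemma}\label{Lem:Upper}
Let $\G$ be a cover with $e(G)\le t$ for all $G\in\G$. Then every finite set
$X$ with $X(\G)\subset X\subset\ob$ satisfies
\[
  E(X)\le C\,\big(\sqrt{\#\G}\;t+\sigma_\infty\big).
\]
\end{lemma}

\begin{proof}
Let $p=p_X$ and $p_0=p-\sum_G\varphi_Gp$. By \eqref{Eqn:Zeros} and
\eqref{Eqn:Sum}, we have $\|B^*p_0\|\le C\,E(X)$. Since $p_0$ vanishes on
$\ob$, the function $B^*p_0$ is orthogonal to all states. Therefore
$\langle\yb,B^*p_0\rangle\le C\sigma_\infty E(X)$. With \eqref{Eqn:Adjoint} we
get
\[
  E(X)^2=\sum_G\langle\yb,B^*(\varphi_Gp)\rangle+\langle\yb,B^*p_0\rangle
  \le t\sum_G\|B^*(\varphi_Gp)\|+C\sigma_\infty E(X).
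\]
The last sum is at most $C\sqrt{\#\G}\,E(X)$, again by \eqref{Eqn:Zeros} and
\eqref{Eqn:Sum}.
\end{proof}

\begin{theorem}\label{Thm:MinMax}
Assume (A1) and (A2). For all $\yb\in H$ and $n\ge1$,
\[
  \max\{\sqrt n\,\eta_{2n},\,\sigma_\infty\}\le\sigma_n,\qquad
  \sigma_{Cn}\le C\,(\sqrt n\,\eta_n+\sigma_\infty).
\]
\end{theorem}

\begin{proof}
The first estimate follows from Lemma~\ref{Lem:Lower}. For the second one, let
$t>\eta_n$, and call $G$ heavy if $e(G)>t$. Small balls are light, and there
are no $n$ disjoint heavy patches. Lemma~\ref{Lem:Cover} with $K=n$ therefore
returns a cover. We apply Lemma~\ref{Lem:Upper} and let $t$ decrease to
$\eta_n$.
\end{proof}

\subsection{Refinement and its use in nested iteration}\label{Sub:Nested}
To bring the constant in front of the error close to one, we use the following
step. It does not involve the quantities $e(G)$.

\medskip\noindent
\textsc{Refine}$(X,K)$: Compute the adjoint state $p_X$, and call $G$ heavy if
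\[
  W_G(p_X)^2>K^{-1}\,W_{\R^d}(p_X)^2 .
\]
Small balls are light, and there are no $K$ disjoint heavy patches. So
Lemma~\ref{Lem:Cover} gives a cover $\G$. Return $X^+=X\cup X(\G)$.

\medskip\noindent
This step adds at most $CK$ points. The next lemma shows that it reduces the
distance to the global minimum by a fixed factor, up to a small remainder.

\begin{lemma}\label{Lem:Refine}
There are constants $q\in(0,1)$ and $c_0\in(0,1/2]$ with the following
property. If $1\le n\le c_0K$, the excess
$D(X)=\max\{E(X)^2-\sigma_n^2,\,0\}$ satisfies
\begin{equation}\label{Eqn:Contraction}
  D(X^+)\le q\,D(X)+\frac nK\,\sigma_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $p=p_X$ and $p^+=p_{X^+}$, and let $\Xi\subset\ob$ be any set of at most
$n$ points. Let $\G'$ consist of the patches of $\G$ that meet $\Xi$. By (C1),
we have $\#\G'\le Cn$ and $\sum_{G\in\G'}\varphi_G=1$ on $\Xi$. Hence
$p^+-\sum_{G\in\G'}\varphi_Gp^+$ vanishes on $X^+\cup\Xi$. Using
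\eqref{Eqn:Pythagoras} and \eqref{Eqn:Zeros}, we obtain
\begin{align*}
  E(X^+)^2-E(\Xi)^2&\le E(X^+)^2-E(X^+\cup\Xi)^2
   \le\Big\|B^*\sum_{G\in\G'}\varphi_Gp^+\Big\|^2\\
  &\le C\sum_{G\in\G'}W_G(p)^2+C\sum_{G\in\G}W_G(p-p^+)^2 .
\end{align*}
The patches in the first sum are light. For the second sum we use
\eqref{Eqn:Sum} and \eqref{Eqn:Pythagoras}. Taking the infimum of $E(\Xi)$, we
arrive at
\[
  E(X^+)^2-\sigma_n^2\le C_*\,\frac nK\,E(X)^2
  +C_*\,\big(E(X)^2-E(X^+)^2\big).
\]
With $\theta=C_*/(1+C_*)<1$, this can be written as
\[
  E(X^+)^2-\sigma_n^2\le\theta\Big(1+\frac nK\Big)\big(E(X)^2-\sigma_n^2\big)
  +\theta\,\frac nK\,\sigma_n^2 .
\]
It remains to choose $c_0$ such that $q=\theta(1+c_0)<1$.
\end{proof}

In particular, $j$ steps with a fixed $K\ge n/c_0$, started from the empty set,
give at most $CjK$ points with
\[
  E(X)^2\le\Big(1+\frac{n}{(1-q)K}\Big)\sigma_n^2+q^j\,\|\yb\|^2 .
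\]
The number of steps needed here depends on $\|\yb\|/\sigma_n$. We remove this
dependence by a good initial guess. Let $\yb\ne0$, and fix a tolerance
$\varepsilon>0$.

\medskip\noindent
\textsc{Seed}$(K)$: For $t=\|\yb\|,\ \|\yb\|/2,\ \|\yb\|/4,\dots$, apply
Lemma~\ref{Lem:Cover}, where $G$ is heavy if $e(G)>t$. Stop after the first $t$
for which heavy patches are returned or $\sqrt K\,t\le\varepsilon$. Return
$X(\G)$ for the last cover $\G$ that was found.

\medskip\noindent
No patch is heavy for $t=\|\yb\|$, so a cover is always found. The threshold
$t$ of the last cover satisfies
\begin{equation}\label{Eqn:Seed}
  t\le\max\{2\eta_K,\ \varepsilon/\sqrt K\}.
\end{equation}

\begin{algo}[Nested placement of actuators]\label{Alg}
Let $J$ be the smallest integer with $q^J\le1/4$. Let $X_0\subset\ob$ be a
finite set, by default empty. For $\ell=1,2,\dots$:
\begin{enumerate}
\item Set $X\gets X_{\ell-1}\cup\textsc{Seed}(2^\ell)$.
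\item Repeat $J$ times: $X\gets\textsc{Refine}(X,2^\ell)$.
\item Set $X_\ell\gets X$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{Thm:Nested}
Assume (A1) and (A2). For every target $\yb\in H\setminus\{0\}$, the sets of
Algorithm~\ref{Alg} are nested and satisfy $\#X_\ell\le\#X_0+C\,2^\ell$.
Moreover,
\begin{equation}\label{Eqn:Main}
  E(X_\ell)^2\le\sigma_n^2+C\,\frac{n}{2^\ell}\,(\sigma_n^2+\varepsilon^2)
  \qquad\mbox{for all }1\le n\le c_0\,2^\ell .
\end{equation}
In particular, let $X_0=\emptyset$, $n\ge1$, and $0<\delta\le1$. Then there is
a level $\ell\le\log_2(Cn/\delta)$ with
\[
  \#X_\ell\le Cn/\delta,\qquad E(X_\ell)\le(1+\delta)\,\sigma_n+\varepsilon .
\]
\end{theorem}

\begin{proof}
Level $\ell$ adds at most $C2^\ell$ points, which gives the bound for
$\#X_\ell$. Fix $n$, let $m$ be the smallest level with $n\le c_02^m$, and put
$K=2^m$. Then $2n\le K<2n/c_0$. By Lemma~\ref{Lem:Lower},
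\[
  \sqrt K\,\eta_K\le\sqrt2\,\sigma_{K/2}\le\sqrt2\,\sigma_n .
\]
Lemma~\ref{Lem:Upper} and \eqref{Eqn:Seed} thus give
$E(X_m)\le C(\sigma_n+\varepsilon)$. Hence
$2^mD(X_m)\le Cn(\sigma_n^2+\varepsilon^2)$. Adding points does not increase
$D$. For $\ell>m$, we can therefore apply \eqref{Eqn:Contraction} $J$ times to
get
\[
  2^\ell D(X_\ell)\le\frac12\,2^{\ell-1}D(X_{\ell-1})
  +\frac{n}{1-q}\,\sigma_n^2 .
\]
Now \eqref{Eqn:Main} follows by induction. For the last statement, take the
smallest $\ell\ge m$ with $Cn2^{-\ell}\le\delta$.
\end{proof}

\begin{remark}\label{Rem:X0}
The constant $c_1$ has entered only through \eqref{Eqn:Sum}. We have applied
\eqref{Eqn:Sum} only to adjoint states of sets containing $X_0$, and to their
differences. In Algorithm~\ref{Alg} and Theorem~\ref{Thm:Nested}, we may
therefore replace $c_1$ by any constant for which the inequality in (A1) holds
for all $p\in P$ with $p|_{X_0}=0$.
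\end{remark}

\begin{remark}
Each level requires $J$ global least-squares problems with fixed positions.
Each value $e(G)$ is the norm of a local orthogonal projection of $\yb$. In
\textsc{Seed} and \textsc{Refine}, every heavy test ball of level $k+1$ lies in
a heavy test ball of level $k$. So the heavy test balls can be found from
coarse to fine, and the search can stop once a level has more than $CK$ of
them, since $K$ of these are disjoint. Lemma~\ref{Lem:Cover} thus needs $O(K)$
tests per level $k$. If $|\yb(x)|\le\Lambda$ a.e., then
$e(G)\le\Lambda|G|^{1/2}$, and only $O(\log(2+\Lambda/t))$ levels occur for a
threshold $t$ in \textsc{Seed}. When heavy patches are returned there for an
even $K$, they certify that no choice of $K/2$ actuators gives an error below
$\sqrt{K/2}\,t$.
\end{remark}

\subsection{Cost constraints}\label{Sub:Cost}
So far the amplitudes were unrestricted. We now show that any control can be
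concentrated on few points with almost no increase of its cost.

\begin{lemma}\label{Lem:Cost}
Let $M>0$, $\|u\|_{\mathcal M}\le M$, $n\ge1$, and $0<\delta\le1$. Let $e$ and
$\eta_n$ refer to the target $y(u)$, and let $t>\eta_n$. Then there is a
control $\widetilde u$, supported on at most $C\delta^{-d}n$ points, with
\[
  \|\widetilde u\|_{\mathcal M}\le(1+C\delta)\,M,\qquad
  \|y(u)-y(\widetilde u)\|\le C\,\delta^{-1}\sqrt n\;t .
\]
\end{lemma}

\begin{proof}
Call a ball heavy if $e(G)>t$. Call an annulus heavy if $e(G)>t$ or
$|u|(G)>M/n$. There are no $2n$ disjoint heavy patches, so
Lemma~\ref{Lem:Cover} gives a cover $\G$ of at most $Cn$ light patches. We
define $r_*>0$ by
\[
  r_*^\gamma=\frac{t\,n}{\delta M},
\]
and we collect the following points in a set $X$.
\begin{itemize}
\item For a ball $G$ of radius $r$, we take $\Sigma(G)$ and a maximal
  $\delta r$-separated subset of $G\cap\ob$.
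\item For $G=A(z,a,b)$, let $s$ be the point of $[a,b/4]$ closest to $r_*$, and
  let $G^{\rm in}=\{a<|x-z|<4s\}$. We take $\Sigma(S(s))$, $\Sigma(S(b/4))$,
  and a maximal $\delta s$-separated subset of $G^{\rm in}\cap\ob$.
\end{itemize}
Then $\#X\le C\delta^{-d}n$. Fix $p\in P$, and put $\beta=\max_X|p|$,
$W_G=W_G(p)$, and $m_G=\int\varphi_G\,d|u|$. We claim that
\begin{equation}\label{Eqn:Claim}
  |u(\varphi_Gp)|\le C\,\frac t\delta\,W_G+(1+C\delta)\,m_G\,\beta
  +C\delta\,\frac Mn\,\beta\qquad\mbox{for all }G\in\G .
\end{equation}

First let $G$ be a ball of radius $r$. If $r^\gamma W_G>\delta\beta$, then
\eqref{Eqn:State} and \eqref{Eqn:Cutoff} give
\[
  |u(\varphi_Gp)|\le t\,\|B^*(\varphi_Gp)\|\le C\,t\,\delta^{-1}W_G .
\]
Otherwise we compare $x\in G\cap\ob$ with a point $x'\in X\cap G$ at distance
at most $\delta r$. By \eqref{Eqn:Interp},
\begin{equation}\label{Eqn:Net}
  |p(x)|\le|p(x')|+|L_G(x)-L_G(x')|+2\sup_G|p-L_G|
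  \le(1+C\delta)\beta+Cr^\gamma W_G .
\end{equation}
The right-hand side is at most $(1+C\delta)\beta$ in this case. So
\eqref{Eqn:Claim} holds for balls.

Now let $G=A(z,a,b)$. We split $\varphi_G$ into the non-negative functions
\[
  \varphi^{\rm out}=\zeta_{z,b/4}-\zeta_{z,s},\qquad
  \varphi^{\rm in}=\zeta_{z,s}-\zeta_{z,a}.
\]
If $\varphi^{\rm out}\ne0$, then $s\ge r_*$, and \eqref{Eqn:Cutoff} gives
\[
  |u(\varphi^{\rm out}p)|\le Ct\,(W_G+r_*^{-\gamma}\beta)
  =Ct\,W_G+C\delta\,\frac Mn\,\beta .
\]
If $\varphi^{\rm in}\ne0$, then $s\le r_*$. We cover $G^{\rm in}$ by the zones
$S(r_i)$ with $r_i=\max\{2^{-i}s,a\}$, $i=0,1,\dots$, stopping at the first
$r_i=a$. Let $L_i$ be the interpolant of $p$ on $\Sigma(S(r_i))$. The zones
$S(r_i)$ and $S(r_{i+1})$ both contain $\{r_i<|x-z|<2r_i\}$. On this set,
$|L_i-L_{i+1}|\le Cr_i^\gamma W_G$ by \eqref{Eqn:Interp}. As the difference is
affine, the bound extends to $\Ball(z,4r_i)$. Summing a geometric series, we
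find
\[
  \sup_{G^{\rm in}}|p-L_0|\le Cs^\gamma W_G .
\]
As in \eqref{Eqn:Net}, it follows that
$|p|\le(1+C\delta)\beta+Cr_*^\gamma W_G$ on $G^{\rm in}\cap\ob$. The annulus is
light, so $m_G\le M/n$. Therefore
\[
  |u(\varphi^{\rm in}p)|\le(1+C\delta)\,m_G\,\beta+C\,\frac t\delta\,W_G ,
\]
and \eqref{Eqn:Claim} is proved.

We sum \eqref{Eqn:Claim} over $\G$. With $\sum_Gm_G\le M$, $\#\G\le Cn$, and
\eqref{Eqn:Sum}, we get
\[
  |u(p)|\le C\delta^{-1}\sqrt n\;t\,\|B^*p\|+(1+C\delta)\,M\max_X|p|
  \qquad\mbox{for all }p\in P .
\]
We apply the Hahn--Banach theorem to the subspace of all pairs $(B^*p,p|_X)$ in
$H\times Z^X$. It gives $g\in H$ and $u_x\in Z$, $x\in X$, with
\[
  u(p)=\langle g,B^*p\rangle+\sum_{x\in X}(u_x,p(x))_Z
  \qquad\mbox{for all }p\in P,
\]
where $\|g\|\le C\delta^{-1}\sqrt n\,t$ and $\sum_x|u_x|\le(1+C\delta)M$. For
$\widetilde u=\sum_xu_x\delta_x$, this means $y(u)-y(\widetilde u)=g$.
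\end{proof}

\begin{theorem}\label{Thm:Cost}
Assume (A1) and (A2), and let $0<\delta\le1$. There is a constant $C_\delta$
such that, for all $\yb\in H$, $n\ge1$, and $M>0$,
\[
  \sigma\big(C_\delta n,(1+\delta)M\big)\le
  C_\delta\,\big(\sigma(n,\infty)+\sigma(\infty,M)\big)
  \le2\,C_\delta\,\sigma(n,M).
\]
\end{theorem}

\begin{proof}
The second inequality is obvious. Let $\|u\|_{\mathcal M}\le M$. By
Lemma~\ref{Lem:Lower} and the triangle inequality, the number $\eta_{2n}$ for
the target $y(u)$ satisfies
\[
  \sqrt n\,\eta_{2n}\le\sigma(n,\infty)+\|y(u)-\yb\| .
\]
We apply Lemma~\ref{Lem:Cost} with $2n$ in place of $n$ and $\delta/C$ in place
of $\delta$. Then we let $t$ decrease to $\eta_{2n}$, and take the infimum over
$u$.
\end{proof}

The proof is constructive. One solves the convex problem with budget $M$ over
all measures, builds the set $X$ from its solution, and solves the convex
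problem with budget $(1+\delta)M$ on $X$.

\section{Pointwise control of the Poisson equation}\label{Sec:Poisson}
From now on, $\Omega$ is convex or has a $C^{1,1}$ boundary. For
\eqref{Eqn:Model} we take
\[
  Z=\R,\qquad P=H^2(\Omega)\cap H^1_0(\Omega),\qquad B^*=-\Delta .
\]
Then (A1) is the $H^2$-regularity of the Dirichlet problem \cite{Grisvard}, and
(A2) is the product rule. Hence Theorems~\ref{Thm:MinMax}--\ref{Thm:Cost}
apply. For the same reasons they apply to $-\operatorname{div}(a\nabla\,\cdot)$
with a symmetric, uniformly positive definite, Lipschitz coefficient matrix.

For the Laplacian and $G\subset\Omega$, Weyl's lemma shows that $e(G)$ is the
$L^2(G)$ distance from $\yb$ to the harmonic functions. Thus $e(G)$ is the
error in a local, unregularized version of the Dirichlet boundary control
problem of \cite[Section~4.1]{LLSY}.

\subsection{Comparison with variable $H^{-1}$ and $L^2$ regularization}

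\begin{cor}\label{Cor:Mesh}
Let $\omega=\Omega$ be decomposed into $n$ measurable sets $\tau$ with
diameters $h_\tau>0$. Let $y\in H^1_0(\Omega)$ solve
$-\Delta y=f-\operatorname{div}F$, with square integrable $f$ and $F$. Then,
for every $\yb\in L^2(\Omega)$,
\[
  \sigma_{Cn}\le\|y-\yb\|+C\,R,\qquad
  R^2=\sum_\tau\Big(h_\tau^4\,\|f\|_{L^2(\tau)}^2
  +h_\tau^2\,\|F\|_{L^2(\tau)}^2\Big).
\]
\end{cor}

\begin{proof}
It suffices to consider $\yb=y$. Let $p\in P$ be supported in a patch $G$ of
outer radius $b$. Then $\|p\|\le2b\,\|\nabla p\|$ and
$\|\nabla p\|^2\le\|p\|\,\|\Delta p\|$. Hence
\[
  e(G)\le4b^2\,\|f\|_{L^2(G\cap\Omega)}+2b\,\|F\|_{L^2(G\cap\Omega)} .
\]
Call $G$ large if it meets some $\tau$ with $h_\tau\le b$. In this case $G$
occupies a volume of at least $c\,h_\tau^d$ within distance $h_\tau$ of $\tau$.
A disjoint family therefore contains at most $m=Cn$ large patches. Among $2m$
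disjoint patches, at least $m$ are not large, and for these
$\sum e(G)^2\le CR^2$. Thus $\sqrt m\,\eta_{2m}\le CR$, and
Theorem~\ref{Thm:MinMax} gives the assertion.
\end{proof}

For $F=\nabla y$ and $f=0$, the term $R^2$ is the variable $H^{-1}$
regularization of \cite{LLSY,LLSYadaptive}, with $\varrho(x)=h_\tau^2$. For
$F=0$ it is their variable $L^2$ regularization, with $\varrho(x)=h_\tau^4$.
By Theorem~\ref{Thm:Nested}, Algorithm~\ref{Alg} thus reaches the error
$C(\|y-\yb\|+R)+\varepsilon$ with $Cn$ actuators. This holds for both
regularizations, for every $y$, and for every mesh with $n$ elements.

\subsection{Pedestal}
For the pedestal benchmark of \cite{ClasonKunisch,LLSY}, we can determine the
joint dependence of the error on both resources.

\begin{cor}
Let $\omega=\Omega=(-1,1)^d$, and let $\yb$ be the characteristic function of
$(-1/2,1/2)^d$. For $n\ge1$ and $M\ge1$,
\[
  c\,\big(n^{-1/(2d-2)}+M^{-1/2}\big)\le\sigma(n,M)\le
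  C\,\big(n^{-1/(2d-2)}+M^{-1/2}\big).
\]
\end{cor}

\begin{proof}
Let $r>0$ be small, and let $y$ be the mollification of $\yb$ at scale $r$.
Then $\|y-\yb\|\le Cr^{1/2}$. The function $f=-\Delta y$ is bounded by
$Cr^{-2}$ and supported in $Cr^{1-d}$ disjoint cubes of side length $r$. So
$\|f\|_{L^1(\Omega)}\le C/r$, which gives $\sigma(\infty,M)\le CM^{-1/2}$. We
apply Corollary~\ref{Cor:Mesh} to these cubes and to the rest of $\Omega$, and
obtain $\sigma_n\le Cn^{-1/(2d-2)}$. Theorem~\ref{Thm:Cost} and the trivial
bound $\sigma(n,M)\le1$ now give the upper estimate.

For the lower estimate, fix $\varphi\in C_c^\infty(\Ball(0,1))$ with
$\int_{x_1<0}\Delta\varphi\,dx=1$. Take $m$ disjoint balls $\Ball(z_j,r)$
centered on the face $x_1=1/2$ and away from its edges, with
$cr^{1-d}\le m\le Cr^{1-d}$. For $p_j=\varphi((\,\cdot-z_j)/r)$ we have
\[
  \langle\yb,\Delta p_j\rangle=r^{d-2},\qquad\|\Delta p_j\|\le Cr^{d/2-2}.
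\]
Thus $\eta_m\ge cr^{d/2}$, and Lemma~\ref{Lem:Lower} gives
$\sigma_n\ge c\,n^{-1/(2d-2)}$. If $\|u\|_{\mathcal M}\le M$, we test
\eqref{Eqn:State} with $\sum_jp_j$ and get
\[
  c\,r^{-1}\le C\,r^{-3/2}\,\|y(u)-\yb\|+CM .
\]
Choosing $r$ as a small multiple of $1/M$, we conclude that
$\sigma(\infty,M)\ge cM^{-1/2}$.
\end{proof}

In three dimensions, an accuracy $\varepsilon$ therefore needs on the order of
$\varepsilon^{-4}$ actuators and a cost of order $\varepsilon^{-2}$. One control
attains both orders. For comparison, the rate $h^{1/2}$ observed in \cite{LLSY}
on uniform meshes corresponds to $\varepsilon^{-6}$ nodes.

\section{Other applications}\label{Sec:Other}

\subsection{Pointwise control of parabolic evolution equations}
Consider actuators at fixed positions with time-dependent amplitudes,
\[
  \partial_ty-\Delta_xy=\sum_{j=1}^nu_j(t)\,\delta_{x_j}
  \quad\mbox{in }Q=\Omega\times(0,T),
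\]
with zero initial and Dirichlet data and a target $\yb\in L^2(Q)$. We take
$Z=L^2(0,T)$, $B^*=-\partial_t-\Delta_x$, and
\[
  P=\{p\in L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega)):\
  p(T)=0\}.
\]
The operator $B^*$ is bijective, and
\[
  \|B^*p\|^2=\|\partial_tp\|^2+\|\Delta_xp\|^2
  +\|\nabla_xp(0)\|_{L^2(\Omega)}^2 .
\]
This gives (A1). The cut-off functions do not depend on time, so (A2) holds as
before. Hence Theorems~\ref{Thm:MinMax}--\ref{Thm:Cost} apply, with constants
independent of $T$. The cost $\sum_j\|u_j\|_{L^2(0,T)}$ is the one introduced in
\cite{KPV}. The infimum $E(X)$ need not be attained in this setting.

\subsection{Pointwise control of time-periodic waves}
Let $\omega=\Omega$, and consider $T$-periodic solutions of
\[
  \partial_{tt}y-\Delta_xy=\sum_{j=1}^nu_j(t)\,\delta_{x_j},\qquad
  y=0\ \mbox{on }\partial\Omega .
\]
The amplitudes are trigonometric polynomials of arbitrary degree. We assume
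non-resonance, i.e., that no number $(2\pi m/T)^2$, $m\in\mathbb N$, is a
Dirichlet eigenvalue of $-\Delta$. Then the state is unique, and we define
$E(X)$ and $\sigma_n$ for $\yb\in L^2(Q)$ as before. Let $\Pi_\kappa$ be the
orthogonal projection onto the temporal frequencies $|2\pi m/T|\le\kappa$.

The wave operator does not satisfy the inequality in (A1). On each frequency
band, however, a grid of actuators restores it with a uniform constant.

\begin{theorem}
There are constants $c$, $c_0$, and $C$, depending only on $\Omega$, with the
following property. Let $T$ be non-resonant, $\yb\in L^2(Q)$, $\ell\ge1$, and
$\kappa=c\,2^{\ell/d}$. Apply Algorithm~\ref{Alg} to the target $\Pi_\kappa\yb$
and to amplitudes with frequencies up to $\kappa$, starting from the set $X_0$
defined in the proof. If $\Pi_\kappa\yb=0$, take $X_\ell=X_0$. Then
$\#X_\ell\le C\,2^\ell$ and, for $1\le n\le c_02^\ell$,
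\[
  E(X_\ell)^2\le\sigma_n^2+C\,\frac n{2^\ell}\,(\sigma_n^2+\varepsilon^2)
  +\|\yb-\Pi_\kappa\yb\|_{L^2(Q)}^2 .
\]
\end{theorem}

\begin{proof}
Let $Z=\Pi_\kappa L^2(0,T)$, $P=H^2(\Omega;Z)\cap H^1_0(\Omega;Z)$, and
$B^*=\partial_{tt}-\Delta_x$. Then (A2) holds as before. By non-resonance, (A1)
holds with some finite constant.

Put $h=h_0\,2^{-\ell/d}$. Choose a maximal $h$-separated subset of
$\overline\Omega$, and consider the balls of radius $h$ about its points. There
are at most $C2^\ell$ of them, and they cover $\Omega$ with bounded overlap. Let
$X_0$ be the union of their sets $\Sigma(U)$. If $p\in P$ vanishes on $X_0$, the
interpolation estimate of Lemma~\ref{Lem:Local} gives
$\|p\|\le Ch^2\|p\|_{H^2(\Omega;Z)}$. Hence
\[
  \|p\|_{H^2(\Omega;Z)}\le C\,\|\Delta_xp\|\le
  C\,\|B^*p\|+C\,\kappa^2h^2\,\|p\|_{H^2(\Omega;Z)} .
\]
For small $c$ we can absorb the last term. By Remark~\ref{Rem:X0},
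Theorem~\ref{Thm:Nested} then holds for the band-limited problem, with
constants that depend only on $\Omega$.

The projection $\Pi_\kappa$ commutes with the solution operator. So the best
error of the band-limited problem is at most $\sigma_n$. Passing from the
target $\Pi_\kappa\yb$ to $\yb$ adds $\|\yb-\Pi_\kappa\yb\|_{L^2(Q)}^2$ to the
squared error of any band-limited state.
\end{proof}

The constants do not depend on the distance from resonance, and no geometric
control condition is involved.

\subsection{Pointwise control of semilinear elliptic equations}
Let $g:\R\to\R$ be non-decreasing and globally Lipschitz, and replace the state
equation in \eqref{Eqn:Model} by $-\Delta y+g(y)=u$. Put
$\Phi(v)=v+(-\Delta)^{-1}g(v)$ for $v\in L^2(\Omega)$. The identity
$\Phi(w+z)=w$ means that $z\in H^1_0(\Omega)$ solves $-\Delta z+g(w+z)=0$. This
equation is strongly monotone, and its solution depends Lipschitz continuously
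on $w$. So $\Phi$ is a bi-Lipschitz bijection of $L^2(\Omega)$.

The semilinear state is $\Phi^{-1}(y(u))$, and its distance from $\yb$ is
equivalent to $\|y(u)-\Phi(\yb)\|$. We can therefore apply Algorithm~\ref{Alg}
to the linear problem with the target $\Phi(\yb)$. With $Cn$ actuators, the
resulting error is at most $C(\sigma_n^g+\varepsilon)$, where $\sigma_n^g$ is
the global infimum of the semilinear problem. Theorem~\ref{Thm:Cost} carries
over in the same way. The constants now also depend on the Lipschitz constant
of $g$.

\section{Conclusions and outlook}\label{Sec:Conclusions}
We have considered tracking problems with freely placed point actuators, for
$H^2$-regular equations in two and three dimensions with full observation. Up to
constants, the best error with $n$ actuators is determined by packings of local
defects of the target and by its unreachable part. A nested iteration built on
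linear least-squares problems comes within a factor $1+\delta$ of this error,
up to a prescribed tolerance, with $O(n/\delta)$ actuators. A budget for the
amplitudes and a bound on the number of actuators act independently, again up
to constants.

Our algorithm may use more actuators than the control it is compared with. We
do not claim to solve the problem with exactly $n$ points, and we have not
evaluated the constants. All subproblems are posed on the continuous level. A
finite element realization in optimal arithmetic complexity, as achieved in
\cite{LLSY} for distributed controls, remains to be developed and tested. The
proofs also leave open partial observations, domains with re-entrant corners,
discontinuous coefficients, and the initial value problem for the wave
equation.

\end{document}
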